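# The detection boundary in the Behrens–Fisher problem for general factor models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how far apart two normal mean vectors must be for a test to distinguish them, when each covariance matrix is known only to be diagonal plus fixed rank. Let $p$ be the dimension and $n$ the smaller sample size. With known covariances, the squared Mahalanobis distance must be of order $\sqrt p$. We show that the corresponding oracle power curve is attainable uniformly over the factor model if and only if $\log p=o(n^{2/3})$. No condition on the loadings or the noise variances is needed. For $n^{2/3}\le\log p\le n$ the detection boundary has exact order $\sqrt p\,(\log p)^{3/2}/n$, and for larger $p$ it is $\sqrt{np}\,p^{\Theta(1/n)}$. The obstruction is a single nearly noiseless variable that measures a factor too weak to be detected. The upper bounds are attained by a scale-invariant test whose level is controlled in finite samples.

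*Key words:* Heywood case, Latent factor model, Minimax separation rate, Two-sample test.

*Mathematics Subject Classification:* 62H15, 62H25, 62C20.

## 1. Introduction

Let $x_{g1},\dots,x_{gn_g}$, $g=1,2$, be two independent samples from $\mathcal N_p(\mu_g,\Sigma_g)$, and consider the hypotheses

$$\mathcal H:\mu_1=\mu_2,\qquad \mathcal A:\mu_1\ne\mu_2. \tag{1.1}$$

Hyodo, Nishiyama and Pavlenko (2023) study (1.1) under the general factor model

$$\Sigma_g=B_gB_g^\top+\Psi_g, \tag{1.2}$$

where $B_g$ is $p\times d_g$ with $d_g\ge1$ fixed, and $\Psi_g$ is diagonal with positive entries. They allow non-normal data, assume pervasive factors, and base their test on the Euclidean distance between the sample means.

The model (1.2) is preserved when the unit of each variable is changed. Pervasiveness and Euclidean distance are not. A measure of signal that is preserved is

$$\Delta=\delta^\top\Sigma^{-1}\delta,\qquad \delta=\mu_1-\mu_2,\qquad \Sigma=\Sigma_1/n_1+\Sigma_2/n_2. \tag{1.3}$$

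An oracle who knows $\Sigma$ needs $\Delta$ to be of order $\sqrt p$. Our question is how large $\Delta$ must be for a statistician who knows (1.2) and nothing else.

Earlier work answers this only under further assumptions. Chen and Qin (2010) assume weak dependence. The scale-invariant test of Feng et al. (2015) lets $p$ grow up to the square or cube of the sample size, a restriction removed by Feng and Sun (2015), but these tests do not adjust for factors. Ma et al. (2015) and Hyodo et al. (2023) account for factors in the critical value. By Theorem 5 of the latter paper, its test needs $\Delta$ of order $p$ when $\Psi_g=I$ and $\delta$ is orthogonal to the loadings. Aoshima and Yata (2018) and Wang and Xu (2018) gain power by removing estimated principal directions.

The closest result is Theorem 3 of Wang (2027). It attains the known-covariance maximin power against shifts orthogonal to a principal subspace, whose dimension may grow. It puts no upper limit on $p$. However, the normalized covariance must be bounded below, and bounded above off that subspace.

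One might expect these bounds to be technical, since (1.2) has only $O(1)$ parameters per variable. We show that without them there is a phase transition. Put $n=\min(n_1,n_2)$. The smallest detectable value of $\Delta$ is as follows.

| Range | Order of the detection boundary |
|---|---|
| $\log p\le n^{2/3}$ | $\sqrt p$ |
| $n^{2/3}\le\log p\le n$ | $\sqrt p\,(\log p)^{3/2}/n$ |
| $\log p\ge n$ | $\sqrt{np}\;p^{\Theta(1/n)}$ |

Moreover, the exact limiting power of the oracle is attainable if and only if $\log p=o(n^{2/3})$. We know of no earlier appearance of this threshold in mean testing.

The mechanism already occurs with one factor. Let many variables load weakly on it, with squared loadings summing to a small multiple of $\sqrt{p\log p}/n$. Let one further variable equal the factor almost exactly, which is nearly a Heywood (1931) case. Shift the mean of this variable by a small multiple of $\sqrt{\log p}$ standard errors. Both its correlations and its shift are lost among $p$ candidates. The oracle, however, predicts it accurately from the other variables, and the two effects multiply in $\Delta$. Most of our work goes into showing that no configuration is worse.

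Section 2 presents the lower bound, the test and the resulting boundary. Section 3 contains concluding remarks, and the Appendix contains the proofs.

### 1.1. Notational convention

We write

$$L=\log p,\qquad \gamma=L^{3/2}/n,\qquad d=d_1+d_2.$$

The Euclidean and operator norms are both $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\|u\|_\Sigma^2=u^\top\Sigma u$. The set of vectors in $\mathbb R^p$ with at most $l$ nonzero entries is $\mathcal S_l$. The standard normal distribution function is $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$. Constants $c,C>0$ may change from line to line.

## 2. Methodology and main results

### 2.1. Set-up and the oracle benchmark

Fix $0<\alpha<\beta<1$. A test has level $\alpha$ if its rejection probability is at most $\alpha$ whenever $\mathcal H$ and (1.2) hold. Define the maximin power and the detection boundary by

$$\pi(r)=\sup_{\phi\text{ of level }\alpha}\ \inf_{\Delta\ge r}\mathrm E\phi,\qquad \Delta^*=\inf\{r:\pi(r)\ge\beta\}.$$

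The infimum defining $\pi$ runs over all means, and all covariances of the form (1.2), with $\Delta\ge r$.

When the covariances are known, the chi-square test based on $\bar x_1-\bar x_2$ is maximin. Hence

$$\pi(t\sqrt{2p})\le\Phi(t-z_\alpha)+o(1)\qquad(p\to\infty) \tag{2.1}$$

for each $t>0$, uniformly in $n_1,n_2$.

### 2.2. A lower bound for all tests

**Theorem 1.** *Let $p\ge16$ and $0<\varepsilon\le1$. Let $s$ be an integer with $1\le s\le\min(d_1,d_2,n,p^{1/4})$, and put*

$$r=\frac{sL\sqrt{p\min(sL,\varepsilon n)}}{400\,n}\,e^{L/(4n)}.$$

*Then $\pi(r)\le\alpha+C(\varepsilon+p^{-1/8}+e^{-n/2})^{1/2}$ for an absolute constant $C$.*

*Proof.* See Appendix B. □

### 2.3. Data-driven test procedure

Choose an integer $k\ge d$ and set

$$m=\min\Big\{\Big\lfloor\frac{n-1}4\Big\rfloor,\lfloor L^2\rfloor\Big\},\qquad \lambda=a_0\sqrt{\frac p{\min(L,m)}},\qquad \tau=\frac p{m\lambda},$$

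$$\theta=C_1\big(\sqrt{L/m}+L/m\big),\qquad K_0=C_2e^{C_2L/m}.$$

Here $a_0\ge1$ is an absolute constant and $C_1,C_2$ depend only on $(d,k)$. They are fixed in Appendix C and do not affect the level. The test $\phi_k$ has five steps.

1. Let $y=\bar x_1-\bar x_2$, and let $v_{gi}$ be the orthonormal Helmert contrasts of sample $g$. The vectors $v_{1i}/\sqrt{n_1}+v_{2i}/\sqrt{n_2}$, $i<n$, are iid $\mathcal N_p(0,\Sigma)$ and independent of $y$. Arrange $4m$ of them as the columns of four $p\times m$ matrices $Y_1,\dots,Y_4$.

2. For each $j$ compute
$$\hat\psi_j=e^\theta\min\{\|Y_1^\top u\|^2/m:\ u\in\mathcal S_{k+1},\ u_j=1\}.$$
Divide the $j$th row of $y,Y_2,Y_3,Y_4$ by $\hat\psi_j^{1/2}$.

3. With $\rho=\lambda_{\min}(Y_2^\top Y_2)-m\lambda$, put
$$F=I-Y_2(Y_2^\top Y_2-\rho I)^{-1}Y_2^\top,\qquad Q(x)=x^\top Fx.$$

4. With $S=Y_3Y_3^\top/m$, put
$$\hat V(u)=Q(Su)+\{K_0\tau-\operatorname{tr}(FS)/m\}\,u^\top Su,$$
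$$\mathcal W=\{w\in F\mathcal S_k:\ (w^\top Su)^2\le\hat V(u)\text{ for all }u\in F\mathcal S_{2k}\}.$$
Let $W(x)=\sup_{w\in\mathcal W}w^\top x$, with $\sup\emptyset=0$.

5. Let $y_1,\dots,y_m$ be the columns of $Y_4$. Reject $\mathcal H$ if
$$\#\{i:Q(y_i)\ge Q(y)\}\le\alpha(m+1)-2\qquad\text{or}\qquad W(y)>\max_iW(y_i).$$

Step 1 is the reduction of Scheffé (1943) and Bennett (1951). The form $Q$ is the minimized criterion of a ridge regression with penalty $-\rho$. The use of negative weights in such a form, and its calibration on reserved contrasts, follow Wang (2027); see also the noise reduction of Aoshima and Yata (2018).

Steps 2 and 4 deal with unrestricted noise variances. Step 2 recovers these variances approximately, except on an unknown set of $k$ variables. Step 4 searches for the signal that $Q$ misses on that set. A plain search over sparse directions would pay the multiplicity factor $L$ on variances as large as $\lambda$. The constraint defining $\mathcal W$ makes it pay this factor only on variances of order $\tau$.

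**Theorem 2.** *Fix $d_1,d_2$ and $k\ge d$.*

(i) *If $m>k$ and $\alpha(m+1)\ge1$, then $\phi_k$ has level $\alpha$.*

(ii) *There is $C=C(d,k,\alpha,\beta)$ such that, for $n,p\ge C$, we have $\mathrm E\phi_k\ge\beta$ whenever $\Delta\ge C\sqrt p\,(1+\gamma)e^{CL/n}$.*

(iii) *If $p\to\infty$ and $\gamma\to0$, then for every $t>0$,*

$$\liminf\ \inf_{\Delta\ge t\sqrt{2p}}\mathrm E\phi_k\ \ge\ \Phi\Big\{\Big(1-\frac d{k+1}\Big)t-z_\alpha\Big\}.$$

*Proof.* See Appendix C. □

### 2.4. Aspects of power

**Theorem 3.** *Fix $d_1,d_2\ge1$.*

(i) *There are $c,C>0$, depending only on $(d,\alpha,\beta)$, such that for all $n,p\ge C$,*

$$c\sqrt p\,\Big(1+\frac{L^{3/2}}n\Big)e^{cL/n}\ \le\ \Delta^*\ \le\ C\sqrt p\,\Big(1+\frac{L^{3/2}}n\Big)e^{CL/n}.$$

(ii) *Let $n,p\to\infty$. Then $\pi(t\sqrt{2p})\to\Phi(t-z_\alpha)$ for every $t>0$ if and only if $\log p=o(n^{2/3})$. In that case one sequence of tests attains the limit for all $t$. In contrast, $\pi(t\sqrt{2p})\to\alpha$ whenever $0<t<\liminf\gamma/600$.*

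*Proof.* See Appendix D. □

The regime $p\asymp n$ of Hyodo et al. (2023) lies well inside the oracle range. At the other extreme, for every sufficiently large fixed $n$, the boundary exceeds $\sqrt p$ by a positive power of $p$.

**Remark 1.** If $\Sigma_1=\Sigma_2$ is assumed, Theorems 1 and 3 hold with $n=n_1+n_2$. For the upper bound, use all pooled residual contrasts in Step 1. For the lower bound, see the end of Appendix B. Thus the price of unequal covariances is that the smaller sample alone determines the transition.

**Remark 2.** Theorem 1 allows the number of factors to grow. Taking $\varepsilon=n^{-1/6}$ and $\gamma_s=(sL)^{3/2}/n$ gives

$$r/\sqrt p\ge\min\{\gamma_s,\ \gamma_s^{2/3}n^{1/12}\}/400. \tag{2.2}$$

So the phenomenon also occurs in polynomial dimension. For example, if $p=n^3$ and $d_1,d_2\ge n^{2/3}$, then $\pi(t\sqrt{2p})\to\alpha$ for every fixed $t$.

## 3. Concluding remarks

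For normal data with a fixed number of factors, the structure (1.2) alone gives oracle power exactly when $\log p=o(n^{2/3})$. Beyond this range, any test with oracle power must rely on a further assumption.

Several questions remain. We have not matched the constants in the exponents of Theorem 3(i), which matter when $\log p\gg n$. For a growing number of factors we have proved only the lower bound. Our upper bounds use normality. Finally, $\phi_k$ searches over $p^{O(k)}$ supports. It is meant to establish what is attainable, and we have not studied it numerically.

## Appendix: Proof of main results

### A. Technical lemmas

We use two standard inequalities. The singular values of an $m\times l$ standard normal matrix, $l\le m$, lie in

$$[\sqrt m-\sqrt l-t,\ \sqrt m+\sqrt l+t], \tag{A.1}$$

and each endpoint is violated with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001). For a standard normal vector $\zeta$ and a symmetric matrix $A$,

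$$\mathbb P\{|\zeta^\top A\zeta-\operatorname{tr}A|>2\|A\|_F\sqrt t+2\|A\|t\}\le2e^{-t} \tag{A.2}$$

(Boucheron et al., 2013, Chapter 2).

**Lemma A1.** *Let $X$ have $m\ge2l$ iid $\mathcal N_p(0,\Sigma)$ columns. Let $\mathcal U$ be a union of at most $p^l$ subspaces of dimension at most $l$. If $C_1$ is large enough in terms of $l$, then with probability at least $1-C(l)/p$,*

$$e^{-\theta}\|u\|_\Sigma^2\le\|X^\top u\|^2/m\le e^\theta\|u\|_\Sigma^2\qquad\text{for all }u\in\mathcal U.$$

*Proof.* On each subspace, the claim concerns the singular values of a standard normal matrix $T$ with $m$ rows and at most $l$ columns. Use (A.1) with $t^2=2(l+1)L$ and a union bound. This gives the upper inequality, and also the lower one when $L/m\le c(l)$.

Suppose $L/m>c(l)$. Each diagonal entry of $(T^\top T)^{-1}$ is the reciprocal of a $\chi^2_\nu$ variable with $\nu\ge m/2$, and $\mathbb P(\chi^2_\nu\le x\nu)\le(ex)^{\nu/2}$. Bounding the norm of the inverse by its trace gives, for large $C_1$,

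$$\mathbb P\{\lambda_{\min}(T^\top T)\le me^{-\theta}\}\le l(2el\,e^{-\theta})^{m/4}\le l\,p^{-l-1}.$$

A union bound finishes the proof. □

The next lemma is a maximum-volume argument of the kind used in subset selection (de Hoog and Mattheij, 2007).

**Lemma A2.** *Let $x\sim\mathcal N_p(0,BB^\top+\Psi)$, where $B$ has $d$ columns and $\Psi=\operatorname{diag}(\psi_j)\succ0$. For $d\le k<p$ there is a set $H$ of $k$ indices such that*

$$\operatorname{var}(x_j\mid x_H)\le\frac{\psi_j}{1-d/(k+1)}\qquad\text{for all }j\notin H.$$

*Proof.* Let $b_i^\top$ be the rows of $B$, and put $M_J=I+\sum_{i\in J}b_ib_i^\top/\psi_i$. Choose $H$ to maximize $\det M_H$ among sets of size $k$.

Fix $j\notin H$ and put $J=H\cup\{j\}$. The numbers $\ell_i=b_i^\top M_J^{-1}b_i/\psi_i$, $i\in J$, sum to at most $d$, and $\det M_{J\setminus\{i\}}=(1-\ell_i)\det M_J$. By maximality $\ell_j$ is the smallest of them, so $\ell_j\le d/(k+1)$. Finally,

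$$\operatorname{var}(x_j\mid x_H)=\frac{\det\operatorname{cov}(x_J)}{\det\operatorname{cov}(x_H)}=\psi_j\frac{\det M_J}{\det M_H}=\frac{\psi_j}{1-\ell_j}.\qquad□$$

### B. Proof of Theorem 1

We use a truncated second moment. The factor $e^{L/(4n)}$ comes from an unknown small variance, as in the ultra-high-dimensional regression bounds of Verzelen (2012).

Suppose $n_1=n$. Let the second population be $\mathcal N_p(0,\varepsilon'I)$ under both hypotheses, so that its sample is uninformative. Under the null, let the first population be $\mathcal N_p(0,I)$.

*The alternatives.* Among the first $\lfloor p/2\rfloor$ coordinates, form $s$ disjoint blocks of size $h=\lfloor p/(2s)\rfloor\ge p/(4s)$. Let $J$ contain one uniformly chosen index from each block. Attach independent random signs $\xi_i$ to the last $q=\lceil p/2\rceil$ coordinates. Define positive numbers $\eta,\sigma,b,\omega$ by

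$$n\eta^2=L/8,\qquad \sigma^{-n}=p^{1/8},\qquad qb^4=\omega=\frac{\min(sL,\varepsilon n)}{1000\,n^2}.$$

Given $(J,\xi)$, an observation from the first population has coordinates

$$x_j=\eta+\sigma z_j\quad(j\in J),\qquad x_i=b\,\xi_i\,s^{-1/2}\sum_{j\in J}z_j+\epsilon_i\quad(i>p-q),$$

and $x_i=\epsilon_i$ otherwise. All $z_j$ and $\epsilon_i$ are independent standard normals.

This is an $s$-factor model with nonsingular covariance. Solving for the values of $(z,\epsilon)$ that reproduce the mean gives

$$n\mu_1^\top\Sigma_1^{-1}\mu_1=ns\eta^2\sigma^{-2}(1+qb^2)\ge\frac{sL}8e^{L/(4n)}\sqrt{q\omega}>r.$$

Hence $\Delta>r$ for small $\varepsilon'$. The noise variances on $J$ are zero. Making them positive and small preserves $\Delta>r$ and changes these finitely many laws arbitrarily little in total variation. It therefore suffices to treat the laws above.

*The second moment.* Let $X_j\in\mathbb R^n$ hold the observations of variable $j$. Put

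$$Z_j=(X_j-\eta1_n)/\sigma,\qquad f_J=s^{-1/2}\sum_{j\in J}Z_j.$$

Let $\ell$ be the density of $\mathcal N_n(\eta1_n,\sigma^2I)$ relative to $\mathcal N_n(0,I)$. Then

$$\chi:=\mathrm E_0\ell^2=\{\sigma^2(2-\sigma^2)\}^{-n/2}e^{n\eta^2/(2-\sigma^2)}\le p^{1/4}.$$

Let $\mathcal E_J$ be the event that the matrix $(Z_j)_{j\in J}$ has norm at most $3\sqrt n$. By (A.1), it has probability at least $1-e^{-n/2}$ under the alternative $(J,\xi)$. The truncated likelihood ratio is

$$\Lambda=\mathrm E_{J,\xi}\Big[1_{\mathcal E_J}\prod_{j\in J}\ell(X_j)\prod_{i>p-q}\exp\big(b\xi_if_J^\top X_i-b^2\|f_J\|^2/2\big)\Big].$$

To bound $\mathrm E_0\Lambda^2$, take an independent copy $(J',\xi')$ and let $R=|J\cap J'|$. Integrating over the last $q$ variables and the signs produces the factor

$$\cosh^q(b^2f_J^\top f_{J'})\le\exp\{\omega(f_J^\top f_{J'})^2/2\}.$$

The function $\chi^{-R}\prod_J\ell(X_j)\prod_{J'}\ell(X_j)$ is the density of a product measure. Under this measure the $Z_j$ with $j$ in exactly one of $J,J'$ are standard normal.

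Write $f_J=f_0+f_1$ and $f_{J'}=f_0+f_2$, where $f_0$ is the contribution of $J\cap J'$. The three vectors are independent, and $f_1,f_2$ are centered normal with covariance at most $I$. On $\mathcal E_J$ we have $\|f_0\|^2\le9nR/s$ and $\|f_J\|^2\le9n$, so

$$(f_J^\top f_{J'})^2\le3\{81n^2R/s+(f_0^\top f_1)^2+(f_J^\top f_2)^2\}.$$

Keep only these two norm restrictions, and integrate first over $f_2$ and then over $f_1$. Each integration contributes at most $(1-27\omega n)^{-1/2}$. Also $243\,\omega n^2/(2s)\le L/8$, and $R$ is binomial with parameters $(s,1/h)$. Therefore

$$\mathrm E_0\Lambda^2\le\frac{\mathrm E\,p^{3R/8}}{1-27\omega n}\le\frac{\exp(sp^{3/8}/h)}{1-0.027\varepsilon}\le\frac{\exp(4p^{-1/8})}{1-0.027\varepsilon}.$$

The average power of a level-$\alpha$ test is at most $\alpha+\{\mathrm E_0(\Lambda-1)^2\}^{1/2}+e^{-n/2}$. Since $\mathrm E_0\Lambda\ge1-e^{-n/2}$, the theorem follows. □

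For Remark 1, give both populations the same covariance and put $n=n_1+n_2$. Replace $\eta1_n$ by a vector that is constant within each group, sums to zero, and has squared length $L/8$. The calculation is unchanged.

### C. Proof of Theorem 2

Under $\mathcal H$, the vectors $y,y_1,\dots,y_m$ are iid given $Y_1,Y_2,Y_3$. The two events in Step 5 then have probabilities at most $(\lfloor\alpha(m+1)\rfloor-1)/(m+1)$ and $1/(m+1)$. This proves (i).

For the rest of the proof, let $\delta\ne0$. Constants depend only on $(d,k)$ unless stated otherwise, and $m,p$ exceed such constants. **We write $a\lesssim b$ for $a\le Ce^{CL/m}b$.** The definitions and $m\le L^2$ give

$$1\le\tau\le\lambda\le a_0^2m\tau,\qquad \frac{\lambda L+\sqrt{pL}}m\lesssim\tau,\qquad e^\theta\lesssim1,\qquad (e^\theta-1)^2\lesssim\frac Lm. \tag{C.1}$$

We condition in turn on $Y_1,Y_2,Y_3$, each time discarding an event of probability at most $C/m$.

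#### C.1. The change of units

Write $\Sigma=BB^\top+\Psi$, where $B$ has $d$ columns, and take $H$ from Lemma A2. Choose $C_1$ for Lemma A1 with $l=3k$, and apply that lemma to $Y_1$ and $\mathcal S_{k+1}$.

Since $u_j=1$ implies $\|u\|_\Sigma^2\ge\psi_j$, we get $\hat\psi_j\ge\psi_j$ for all $j$. For $j\notin H$ we also get $\hat\psi_j\le e^{2\theta}\operatorname{var}(x_j\mid x_H)$.

From now on, all parameters refer to the rescaled data. The value of $\Delta$ is unchanged, and

$$\Psi\preceq I,\qquad \psi_j\ge\psi_0:=e^{-2\theta}\Big(1-\frac d{k+1}\Big)\quad(j\notin H).$$

Let $w_*=\Sigma^{-1}\delta/\sqrt\Delta$, so that $\|w_*\|_\Sigma=1$ and $w_*^\top\delta=\sqrt\Delta$. Split $w_*=v+h$, with $v$ supported on $H$ and $h$ off $H$. Then $h^\top\Psi h\le1$ and $\|h\|^2\le1/\psi_0$.

#### C.2. The quadratic form

Let $P$ project onto the span of $\delta$ and the columns of $B$, and let $P^\perp=I-P$. Put

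$$\tilde Q(x)=Q(x)+16\tau\|P^\perp x\|^2,\qquad w_0=Fv,\qquad \Gamma=(1+208/\lambda)/\psi_0,$$

$$G=(B,\Psi^{1/2}),\qquad A=G^\top FG.$$

**Lemma C1.** *With probability at least $1-C/m$, the form $\tilde Q$ is nonnegative and, for all vectors $x,a,e$,*

$$\{(w_*-w_0)^\top x\}^2\le\Gamma\tilde Q(x), \tag{C.2}$$

$$\tilde Q(Ba+\Psi^{1/2}e)\le12\lambda\|a\|^2+19\tau\|e\|^2. \tag{C.3}$$

*Moreover,*

$$-16\tau I\preceq A\preceq19\lambda I,\qquad \|A-\operatorname{diag}(0,\Psi)\|_F^2\le C(\lambda^2+m\tau^2)\le Cp. \tag{C.4}$$

*Proof.* Write $Y=Y_2=BZ+E$, where $Z$ is standard normal and the columns of $E$ are $\mathcal N_p(0,\Psi)$. Put $\kappa=m\lambda\ge a_0\sqrt{pm}$. With probability at least $1-Ce^{-cm}$,

$$\|E^\top E-(\operatorname{tr}\Psi)I\|\le c_0\sqrt{pm},\qquad \|E\|^2\le2p,$$

$$\|PE\|\le3\sqrt m,\qquad ZZ^\top\succeq\tfrac m4I,\qquad \|Y^\top w_*\|+\|E^\top h\|\le4\sqrt m.$$

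The first line, with $c_0$ absolute, follows from (A.2) on a $1/4$-net of the unit sphere of $\mathbb R^m$. The second follows from (A.1).

Testing on $\ker Z$ gives $\lambda_{\min}(Y^\top Y)\le\|E\|^2$. In the other direction, $Y^\top Y\succeq E^\top P^\perp E\succeq E^\top E-9mI$. With $a_0=4c_0+18$, it follows that

$$\tfrac\kappa2I\preceq E^\top E-\rho I\preceq2\kappa I.$$

For $c\in\mathbb R^m$ put $r=x-BZc$. Then $Q(x)$ is the minimum over $c$ of

$$\|x-Yc\|^2-\rho\|c\|^2=\|r\|^2-2r^\top Ec+c^\top(E^\top E-\rho I)c. \tag{C.5}$$

Because $P^\perp r=P^\perp x$,

$$2|r^\top Ec|\le\big(6\sqrt m\|r\|+2\sqrt{2p}\|P^\perp x\|\big)\|c\|\le\frac{72}\lambda\|r\|^2+16\tau\|P^\perp x\|^2+\frac\kappa4\|c\|^2.$$

At the minimizer we therefore have

$$\tilde Q(x)\ge(1-72/\lambda)\|r\|^2+\kappa\|c\|^2/4\ge0.$$

At the same point $Fx=x-Yc=r-Ec$, so

$$|(w_*-w_0)^\top x|=|w_*^\top Yc+h^\top r-h^\top Ec|\le\|h\|\|r\|+4\sqrt m\|c\|.$$

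The Cauchy–Schwarz inequality now gives (C.2) once $\lambda\ge144$.

For (C.3), insert $c=Z^\top(ZZ^\top)^{-1}a$ into (C.5). Then $r=\Psi^{1/2}e$ and $\|c\|^2\le4\|a\|^2/m$, so

$$Q(x)\le(1+2\tau)\|e\|^2+3\kappa\|c\|^2\le3\tau\|e\|^2+12\lambda\|a\|^2.$$

Since $\|P^\perp x\|\le\|e\|$, this proves (C.3). Together with $\tilde Q\ge0$, it also gives the spectral bounds in (C.4).

Finally, $F-I$ has rank at most $m$ and norm at most $1+2p/\kappa\le3\tau$. This bounds the squared Frobenius norm of the block $\Psi^{1/2}(F-I)\Psi^{1/2}$ by $9m\tau^2$. The first $d$ rows and columns of $A$ contribute at most $2d(19\lambda)^2$. □

#### C.3. The sparse directions

Define

$$V(u)=Q(\Sigma u)+32\tau\|u\|_\Sigma^2=(G^\top u)^\top(A+32\tau I)(G^\top u).$$

By (C.4), $A+32\tau I$ dominates both $16\tau I$ and $|A|=(A^2)^{1/2}$. Lemma C1 therefore gives

$$\max\Big\{16\tau\|u\|_\Sigma^2,\ |Q(\Sigma u)|,\ \tilde Q(\Sigma u),\ \frac{\|AG^\top u\|^2}{19\lambda}\Big\}\le V(u), \tag{C.6}$$

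$$V(u)\le51\tau\|u\|_\Sigma^2+12\lambda\|B^\top u\|^2\le63\lambda\|u\|_\Sigma^2. \tag{C.7}$$

**Lemma C2.** *If $C_2$ is large enough, the following hold with probability at least $1-C/m$ over $Y_3$.*

(a) *$V(u)/2\le\hat V(u)\lesssim V(u)$ for all $u\in F\mathcal S_{2k}$.*

(b) *$w_0/K\in\mathcal W$ for a deterministic $K\lesssim1$.*

(c) *For an independent $g\sim\mathcal N_p(0,\Sigma)$, we have $W(g)^2\lesssim\tau L+\lambda\log m$ with conditional probability at least $1-C/m^2$.*

*Proof.* We may assume the conclusion of Lemma A1 for $Y_3$ and $F\mathcal S_{3k}$. Put $t_0=\operatorname{tr}(F\Sigma)$. Since $\|A\|_F^2\le Cp$, Chebyshev's inequality lets us also assume $|\operatorname{tr}(FS)-t_0|\le\sqrt p$.

(a) Consider the quadratic form

$$\mathcal D(u)=Q(Su)-t_0\,u^\top Su/m-Q(\Sigma u).$$

First fix $u$ with $\|u\|_\Sigma=1$. Regress $Y_3$ on $x=Y_3^\top u\sim\mathcal N_m(0,I)$. This shows that $(Su,\,u^\top Su)$ has the law of $(a\Sigma u+bg,\,mb^2)$, where $g\sim\mathcal N_p(0,\Sigma)$ is independent of $x$ and

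$$a=(\|x\|^2-\|x\|\,u^\top g)/m,\qquad b=\|x\|/m.$$

Thus $\mathcal D(u)$ has the law of

$$(a^2-1)Q(\Sigma u)+2ab\,u^\top\Sigma Fg+b^2\{Q(g)-t_0\}.$$

By (A.2), (C.4) and (C.6), with probability at least $1-Cp^{-2k-1}$,

$$|a-1|\lesssim\sqrt{L/m},\qquad b\lesssim m^{-1/2},$$

$$|u^\top\Sigma Fg|\le C\sqrt{L\lambda V(u)},\qquad |Q(g)-t_0|\le C(\sqrt{pL}+\lambda L).$$

Now use (C.1), (C.6) and $\tau\le V(u)\le63\lambda$. Each of the three terms is $\lesssim\sqrt{\tau V(u)}$. By homogeneity and the arithmetic–geometric mean inequality, there is a deterministic $K_1\lesssim1$ such that each fixed $u$ satisfies

$$|\mathcal D(u)|\le V_1(u):=\frac{V(u)}{4k}+K_1\tau\|u\|_\Sigma^2$$

with the same probability.

The set $F\mathcal S_{2k}$ is a union of at most $p^{2k}$ subspaces. In each, choose a $V_1$-orthonormal basis $(e_i)$, and apply the last bound to all $e_i\pm e_j$. By polarization, the matrix of $\mathcal D$ in this basis has entries bounded by one. Hence $|\mathcal D|\le2kV_1$ on all of $F\mathcal S_{2k}$, with probability at least $1-C/p$.

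Replacing $t_0$ by $\operatorname{tr}(FS)$ adds an error $\lesssim\tau\|u\|_\Sigma^2$. Consequently

$$|\hat V(u)-K_0\tau u^\top Su-Q(\Sigma u)|\le V(u)/2+K_2\tau\|u\|_\Sigma^2,$$

where $K_2\lesssim1$ does not depend on $K_0$. Choosing $C_2$ so that $K_0\ge e^\theta(K_2+32)$ proves (a).

(b) By (C.2) and (C.6), every $u$ satisfies

$$(w_0^\top\Sigma u)^2\le2\|u\|_\Sigma^2+2\Gamma\tilde Q(\Sigma u)\lesssim V(u).$$

Taking $u=w_0$ and using (C.7) gives $\|w_0\|_\Sigma^2\lesssim\lambda$.

If $u\in F\mathcal S_{2k}$, then $u$ and $w_0$ lie in a common subspace contained in $F\mathcal S_{3k}$. Hence, by (C.1),

$$\{w_0^\top(S-\Sigma)u\}^2\le(e^\theta-1)^2\|w_0\|_\Sigma^2\|u\|_\Sigma^2\lesssim\tau\|u\|_\Sigma^2.$$

With (a), this gives $(w_0^\top Su)^2\lesssim\hat V(u)$, which is (b).

(c) Let $w,w'\in\mathcal W$. Taking $u=w$ in the definition of $\mathcal W$ gives $\|B^\top w\|^2\le\|w\|_\Sigma^2\lesssim\lambda$. Taking $u=w-w'$ in the constraints for both $w$ and $w'$ gives $u^\top Su\le2\hat V(u)^{1/2}$. By (a) and (C.7),

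$$\|w-w'\|_\Sigma^4\lesssim\tau\|w-w'\|_\Sigma^2+\lambda\|B^\top(w-w')\|^2.$$

In particular,

$$\|B^\top(w-w')\|\le\tau/\sqrt\lambda\quad\Longrightarrow\quad\|w-w'\|_\Sigma^2\lesssim\tau. \tag{C.8}$$

The set $B^\top\mathcal W$ lies in a $d$-dimensional ball of radius $\lesssim\sqrt\lambda$. So there is $\mathcal W_0\subset\mathcal W$ whose image under $B^\top$ is a $\tau/\sqrt\lambda$-net of this set, with

$$|\mathcal W_0|\lesssim(\lambda/\tau)^d\lesssim m^d.$$

Union bounds show that, with probability at least $1-C/m^2$,

$$\max_{w\in\mathcal W_0}(w^\top g)^2\lesssim\lambda\log m,\qquad (u^\top g)^2\le CL\|u\|_\Sigma^2\quad\text{for all }u\in F\mathcal S_{2k}.$$

By (C.8), each $w\in\mathcal W$ is a point of $\mathcal W_0$ plus some $u\in F\mathcal S_{2k}$ with $\|u\|_\Sigma^2\lesssim\tau$. This proves (c). □

#### C.4. The power

Put $\gamma'=L^{3/2}/m+L^{-1/2}\log L$. Then

$$\tau L+\lambda\log m\le C\sqrt p\,\gamma'.$$

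Indeed, $\tau L\le\sqrt p\,L^{3/2}/m$. For the second term, use $m\le L^2$ if $L\le m$, and $\lambda=a_0^2\tau$ if $L>m$.

Let $g=y-\delta$ and $D=Q(\delta)=\tilde Q(\delta)$. Since $\mathcal W$ is symmetric, Lemma C2(b) gives $W(y)\ge w_0^\top\delta/K-W(g)$. Apply Lemma C2(c) to $g,y_1,\dots,y_m$. For a suitable deterministic $K_3\lesssim1$, the test then rejects with conditional probability at least $1-C/m$ whenever $w_0^\top\delta>K_3(\sqrt p\,\gamma')^{1/2}$.

It remains to treat the opposite case. There, (C.2) with $x=\delta$ gives

$$D\ge\Gamma^{-1}\big\{\sqrt\Delta-K_3(\sqrt p\,\gamma')^{1/2}\big\}_+^2. \tag{C.9}$$

Because $P^\perp\delta=0$, the Cauchy–Schwarz inequality for $\tilde Q$ gives $(\delta^\top Fx)^2\le D\,\tilde Q(x)$. With (C.3), this yields $\|G^\top F\delta\|^2\le19\lambda D$. Thus

$$Q(y)=Q(g)+D+2\delta^\top Fg,\qquad \operatorname{var}(\delta^\top Fg)\le19\lambda D,\qquad \operatorname{var}Q(g)\le Cp. \tag{C.10}$$

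*Proof of (ii).* Chebyshev's inequality gives

$$\mathbb P\{Q(y_1)\ge Q(y)\}\le C(p+\lambda D)/D^2.$$

For $m\ge4/\alpha$, Markov's inequality bounds the probability that the first event of Step 5 fails by $2/\alpha$ times this quantity. Recall that $\lambda\le a_0\sqrt p$. By (C.9), the power is at least $\beta$ once $m$ is large and $\Delta\ge Ce^{CL/m}\sqrt p\,(1+\gamma')$, where $C$ now depends also on $\alpha,\beta$. Since $L/m\le C(1+L/n)$ and $\gamma'\le C(1+\gamma)$, (ii) follows.

*Proof of (iii).* Now $m\to\infty$, $L/m\to0$ and $\gamma'\to0$. Hence

$$K_3=O(1),\qquad \Gamma^{-1}\to1-\frac d{k+1},\qquad \lambda^2+m\tau^2=o(p).$$

Take any sequence of parameters with $\Delta\ge t\sqrt{2p}$, and any sequence of retained values of $Y_1,Y_2,Y_3$ for which (C.9) holds.

Let $\varsigma^2=2\operatorname{tr}\Psi^2$, which lies between $2\psi_0^2(p-k)$ and $2p$. By (C.4) and the Lindeberg theorem, $\{Q(g)-t_0\}/\varsigma$ converges in law to $\mathcal N(0,1)$. The empirical critical value for $Q$ in Step 5 is therefore $t_0+\varsigma\{z_\alpha+o_{\mathbb P}(1)\}$.

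By (C.9) and (C.10),

$$D/\varsigma\ge\Big(1-\frac d{k+1}\Big)t-o(1),\qquad Q(y)=Q(g)+D\{1+o_{\mathbb P}(1)\}.$$

This proves (iii). □

### D. Proof of Theorem 3

(i) The upper bound is Theorem 2(i)–(ii) with $k=d$.

For the lower bound, (2.1) gives $\Delta^*\ge c\sqrt p$. Theorem 1, with $s=1$ and $\varepsilon$ small in terms of $\beta-\alpha$, gives

$$\Delta^*\ge c\sqrt p\,\gamma\,\min\{1,\sqrt{n/L}\}\,e^{L/(4n)}\ge c'\sqrt p\,\gamma\,e^{L/(8n)}.$$

If $\gamma\ge1$, this is the claim. If $\gamma<1$, then $L/n\le1$ and the bound $c\sqrt p$ suffices.

(ii) Suppose $\gamma\to0$. Letting $k\to\infty$ in Theorem 2(iii) and using (2.1) gives $\pi(t\sqrt{2p})\to\Phi(t-z_\alpha)$. A diagonal choice of slowly increasing $k$ yields one sequence of tests that attains this limit for all rational $t$. By monotonicity it does so for all $t$.

Next let $0<t<\liminf\gamma/600$. Since $400\sqrt2<600$, (2.2) with $s=1$ shows that eventually $r\ge t\sqrt{2p}$. Theorem 1 then gives $\pi(t\sqrt{2p})\to\alpha$. If $\gamma\not\to0$, this applies along a subsequence for some $t>0$, and $\alpha<\Phi(t-z_\alpha)$. □
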